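# A threshold for self-correction in uniform and remasking discrete diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform and remasking diffusion models can revise tokens, and this is widely believed to repair the mistakes caused by parallel updates. Existing adaptive guarantees count these mistakes but give no credit for repairing them. We study when repair takes place for the leave-one-out sampler on a geometric grid with step size $\kappa$. Suppose the target on $[S]^d$ is a mixture of at most $e^H$ product distributions, as is any distribution on $e^H$ strings. If $\kappa(H+1)$ is below an inverse-polylogarithmic threshold, then

$$N=(H+1)\cdot\mathrm{polylog}(dS/\varepsilon)$$

steps produce a string in the support of the target with probability $1-\varepsilon$. Previous bounds for this sampler are linear in $1/\varepsilon$, and masking diffusion needs $\Omega(H/\varepsilon)$ steps. Any positive remasking probability $\eta$ suffices, at a cost of $\mathrm{polylog}(1/\eta)$. For the uniform process, the threshold is sharp up to logarithmic factors. Above it, random dictionaries keep the sampler at Hamming distance at least $d/2$ from the support for $\exp(\Omega(\sqrt{\kappa H}))$ steps, even with an exact denoiser.

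## 1 Introduction

Discrete diffusion models generate a sequence by reversing a noising process (Austin et al., 2021; Campbell et al., 2022). They update many tokens in one step, each from its own marginal distribution. Tokens that are individually plausible can be jointly impossible, so a parallel step can produce an invalid string.

In masking diffusion such a mistake is permanent. In uniform diffusion a token can be overwritten, and in remasking diffusion it can be erased and drawn again (Wang et al., 2025). This ability to revise is a principal argument for the latter two models.

### 1.1 Sampling accuracy and self-correction

Dmitriev, Huang and Wei (2026b) analyze a leave-one-out sampler for all three processes. On a geometric grid with step size $\kappa$, its discretization error in KL divergence is $O(\kappa\,\mathrm{DTC})$, where DTC is the dual total correlation of the target. Thus $\widetilde O(\mathrm{DTC}/\varepsilon)$ steps bring the probability of an invalid output down to $\varepsilon$. In their experiments, uniform and remasking diffusion do better than masking. They attribute this to self-correction and leave its justification open.

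Their bound compares entire trajectories, so it charges for a mistake whether or not the mistake is later undone. It also holds for masking, where nothing is undone. Moreover, corrections are themselves made in parallel and can create new mistakes. This leads to our question:

> *Does the sampler actually correct its mistakes, and how much parallelism can the correction tolerate?*

The answer resembles the threshold theorems of fault-tolerant computation (von Neumann, 1956). Below a critical step size, mistakes die out for every target of a given complexity. Above it, they can sustain themselves.

### 1.2 Our main contributions

- **Self-correction below the threshold.** For the uniform and remasking processes, $\widetilde O(H+1)$ steps give a valid output with probability $1-\varepsilon$ (Theorem 1). The dependence on $1/\varepsilon$ is polylogarithmic. We do not modify the sampler or assume any mixing or separation condition on the target.

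- **A discontinuity at zero remasking.** The remasking probability enters Theorem 1 only through its logarithm. When it is zero, every grid needs $\Omega(H/\varepsilon)$ steps in the worst case (Proposition 1).

- **Traps above the threshold.** On random dictionaries, the sampler with an exact denoiser can stay far from the support for superpolynomially many steps (Theorem 2). For the uniform process, the two theorems place the critical step size at $\widetilde\Theta(1/H)$.

### 1.3 Notation

The target is a distribution $q$ on $[S]^d$ with $S\ge2$. A string is *valid* if it lies in the support of $q$. We write $x^i$ for coordinate $i$ and $x^{-i}$ for the others. Mutual information is denoted by $\mathrm I$, and $h(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$ is the squared Hellinger distance. The constants $c,C$, and those hidden in $\lesssim$, are universal. The notation $\widetilde O$ hides powers of $\log(dS/(\eta\varepsilon))$.

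### 1.4 Other related works

**Adaptive guarantees.** Dmitriev, Huang and Wei (2026a) prove adaptive bounds for masking diffusion. For uniform diffusion, Wainwright (2026) and Chen and Wang (2026) obtain DTC bounds independently of Dmitriev et al. (2026b). Wainwright also obtains total correlation bounds and sharp asymptotics for the discretization error. These guarantees use a number of steps polynomial in $1/\varepsilon$. Lemma 3 below is a version of their telescoping arguments that starts from an arbitrary state.

**Validity and correction.** Feng et al. (2025) show that masking diffusion can need linearly many steps to produce a correct sequence. Zhang et al. (2026) observe that heuristic remasking gives no guarantee of staying in the support. Yuan et al. (2026) study error correction through KL contraction coefficients, and Liang et al. (2026) add Gibbs corrector steps to uniform diffusion. To our knowledge, no earlier result proves that the unmodified sampler corrects its mistakes on general targets.

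**Lower bounds.** Xun and Price (2026) and Chen and Wang (2026) use random dictionaries to prove query lower bounds for all algorithms, given an adversarially perturbed score. Theorem 2 uses the same kind of target. It concerns one sampler, but holds with the exact score.

## 2 Problem setup

### 2.1 Forward processes

We use the processes of Dmitriev et al. (2026b). Let $X_0\sim q$. Each coordinate has an independent Poisson clock of rate one and moves when its clock rings.

1. *Uniform process.* The state space is $\mathcal V=[S]$. At a ring, the token is replaced by a uniform one.
2. *Remasking process.* Here $\mathcal V=[S]\cup\{\mathrm{MASK},\mathrm{REMASK}\}$. At a ring, a token becomes MASK with probability $p_M>0$ and REMASK with probability $\eta=1-p_M$. REMASK becomes a uniform token, and MASK stays put. Masking diffusion is the case $\eta=0$.

For the uniform process we set $\eta=1$. A coordinate is *visible* if it lies in $[S]$. For $b,y\in[S]$, the one-coordinate transition kernel is

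$$K_t(b,y)=e^{-t}\big(\mathbf 1\{y=b\}+a(t)\big),\qquad 
a(t)=\begin{cases}(e^t-1)/S&\text{(uniform)},\\ (\cosh(\sqrt\eta\,t)-1)/S&\text{(remasking)}.\end{cases}\tag{1}$$

The probabilities of MASK and REMASK do not depend on $b$.

### 2.2 The leave-one-out sampler

Let $\lambda(t)=\log(e^t-1)$. A grid $s_0>s_1>\dots>s_N$ is *$\kappa$-geometric* if $\lambda(s_k)-\lambda(s_{k+1})=\kappa$ for all $k$, where $\kappa\le1$. Its steps have length $\Theta(\kappa\min(1,s_{k+1}))$, as in Dmitriev et al. (2026b). Write $Y_k=X_{s_k}$.

The sampler starts from $q_{\mathrm{noise}}$, the law that $X_{s_0}$ would have if $X_0$ were uniform. At state $x$ and step $k$, it evaluates the leave-one-out denoiser $\Pr(X_0^i=\cdot\mid Y_k^{-i}=x^{-i})$; see also Gourevitch et al. (2026). Bayes' rule then gives

$$P_k^i(\cdot\mid x)=\Pr(Y_{k+1}^i=\cdot\mid Y_k=x).$$

The sampler draws the next coordinates independently from these marginals. We call its final law $p_{\mathrm{output}}$.

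Fix a representation of the target as a mixture of product distributions,

$$q=\sum_{z\in\mathcal Z}w_z\bigotimes_{i=1}^d\mu_z^i,\qquad |\mathcal Z|\le e^H,\tag{2}$$

and let $Z$ be the component from which $X_0$ is drawn. Point masses always give such a representation with $H=\log|\operatorname{supp}q|\le d\log S$. In any representation, $\mathrm{DTC}(X_0)\le \mathrm I(X_0;Z)\le H$. Define

$$\pi_k(z\mid x)=\Pr(Z=z\mid Y_k=x),\qquad B_{k,z}^i(\cdot\mid y)=\Pr(Y_{k+1}^i=\cdot\mid Y_k^i=y,\,Z=z).$$

Then $P_k^i(\cdot\mid x)=\sum_z\pi_k(z\mid x)B^i_{k,z}(\cdot\mid x^i)$. We allow the following denoiser error.

**Assumption 1.** *For some $\xi\in[0,1]$, the sampler draws coordinate $i$ from $\widehat P_k^i(\cdot\mid x)=\sum_z\widehat\pi(z)B^i_{k,z}(\cdot\mid x^i)$. The distribution $\widehat\pi$ may depend on $(k,x,i)$ and satisfies*

$$e^{-\xi}\pi_k(\cdot\mid x)\le\widehat\pi\le e^{\xi}\pi_k(\cdot\mid x).$$

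The exact denoiser has $\xi=0$. When the components are point masses, the assumption holds if all leave-one-out probabilities are correct within a factor $e^{\xi/2}$. Unlike an average score entropy bound, this condition also constrains the denoiser at the atypical states where corrections occur.

## 3 Main results

The proofs of Theorems 1 and 2 and Proposition 1 are in Appendix B.

### 3.1 Below the threshold

**Theorem 1.** *Consider the uniform process, or the remasking process with $\eta>0$, and a target of the form (2). Let $\varepsilon,\kappa\in(0,1)$ and $\Lambda\ge\log\frac{dS}{\eta\kappa\varepsilon}$. Use the $\kappa$-geometric grid with $\lambda(s_0)=2\Lambda$ and $N=\lceil16\Lambda/\kappa\rceil$. Suppose Assumption 1 holds and*

$$(\kappa+\xi^2)\,\Lambda\,(H+\Lambda^3)\le c.\tag{3}$$

*Then*

$$p_{\mathrm{output}}(E)\le\varepsilon+e^{C\Lambda^3}q(E)\qquad\text{for every }E\subseteq\mathcal V^d.\tag{4}$$

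*In particular, the output is valid with probability at least $1-\varepsilon$. With an exact denoiser, this is achieved with*

$$N=O\big(\Lambda^2(H+\Lambda^3)\big),\qquad \Lambda=O\Big(\log\frac{dS}{\eta\varepsilon}\Big).$$

Under (3), the sampler may still make a mistake with inverse-polylogarithmic probability. The probability that its output is invalid is exponentially smaller. Denoiser errors are corrected too, since $\xi$ need only shrink polylogarithmically in $1/\varepsilon$.

*Proof sketch.* We define the *ambiguity* of a state, which measures how much its plausible components disagree about the next stretch of the reverse process. From any state of ambiguity $\widetilde O(H+1)$, the sampler follows the true reverse process for $1/\kappa$ steps with good probability. Restarting this comparison after each deviation bounds the log-likelihood ratio by $O(\Lambda^3)$, as long as the ambiguity stays small.

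Under the true process, large ambiguity is exponentially rare. A log-likelihood ratio of this size is therefore too small to carry the sampler to an ambiguous state. At low noise, the same bound leaves only $O(\Lambda^2)$ corruptions to undo. Their corrections rarely coincide, so their expected number decays geometrically. ∎

The condition $\eta>0$ cannot be dropped.

**Proposition 1.** *Let $q$ consist of $n$ independent fair bits, each repeated an even number of times, so that one may take $H=n\log2$. For masking diffusion with an exact denoiser and any grid of $N$ steps, the output is invalid with probability at least $1-\exp(-n/(2N+4))$.*

On this target, masking needs $\Omega(H/\varepsilon)$ steps for small $\varepsilon$. A remasking probability as small as $(\varepsilon/d)^{10}$ reduces the count to $\widetilde O(H)$. The reason is that only a remasking event can explain an inconsistent string, so the posterior infers one however small its prior probability.

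### 3.2 Above the threshold

A *random dictionary of size $m$* is the empirical distribution of $m$ independent uniform strings in $[S]^d$. A run is *trapped* if all its states are at Hamming distance at least $d/2$ from the support.

**Theorem 2.** *Let $d$ be even. For each process there is a size $m=m(d,S)$ for which the following holds with the exact denoiser. Probabilities are over the random dictionary and the sampler.*

1. *For the uniform process, take any grid of $N$ steps with $\lambda(s_k)-\lambda(s_{k+1})\ge\kappa$ for all $k$, where $\kappa\le1$. The run is trapped with probability at least*
$$1-dN\big(e^{-\kappa d/8}+CS^{-1/4}\big).$$
2. *For the remasking process with $\eta>0$, take any $\kappa$-geometric grid of $N$ steps with $\kappa\le c$. The run is trapped with probability at least*
$$1-CdN\big(e^{-c\eta^{3/2}\kappa d}+2^dS^{-1/4}\big).$$

We choose $m$ so that a typical state has many nearest dictionary words. Any single correction would bring the state closer to one of them. In the same step, however, other coordinates move toward other words and overwrite the tokens that supported it.

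**Corollary 1.** *Fix a $\kappa$-geometric grid of $N$ steps and $\varepsilon\in(0,1)$, and let $\Lambda=\log(2N/(\kappa\varepsilon))$. There is a target with $\log(dS)=O(\Lambda)$ and $\kappa H=O(\Lambda^2)$ on which the uniform sampler with an exact denoiser is trapped with probability at least $1-\varepsilon$.*

*Proof.* In part 1, take $d=2\lceil C'\Lambda/\kappa\rceil$ and $S=\lceil(C'dN/\varepsilon)^4\rceil$ for a large constant $C'$. Use $H\le d\log S$ and average over dictionaries. ∎

Thus $\kappa(H+\Lambda^3)\le c/\Lambda$ guarantees correction, whereas $\kappa H\asymp\Lambda^2$ can prevent it. Once $\kappa H\ge C\log^2(2/\kappa)$, a trap can last $\exp(c\sqrt{\kappa H})$ steps.

A geometric grid spanning at least one unit of $\lambda$ has $\kappa\ge1/N$, so it fails on some target with $\mathrm{DTC}=O(N\log^2(2N))$. The linear dependence on DTC in Dmitriev et al. (2026b) is therefore necessary on these grids, up to logarithmic factors, even if one only asks for a valid output.

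## 4 Discussion

Self-correction gives an exponential improvement in the dependence on the probability of an invalid output. For uniform diffusion on geometric grids, it does not improve the worst-case dependence on the complexity of the target. Several questions remain.

- Theorem 2 uses a vocabulary polynomial in $dN$ for the uniform process and exponential in $d$ for remasking. We have not located the threshold for bounded vocabularies or for remasking.
- The trap requires every step to be large. Grids that interleave very small and very large steps might reach validity faster.
- Theorem 1 is stated in terms of $H$, which can exceed DTC, and assumes pointwise accuracy. It would be useful to know how far these conditions can be relaxed.

## Appendix A. Technical preparations

Throughout this appendix, $\eta>0$. Let $\omega(t)=1-e^{-t}\le\min(1,t)$. Direct differentiation, with $x\coth x\le1+x$, gives

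$$\frac{\mathrm dt}{\mathrm d\lambda}=\omega,\qquad 0\le\frac{\mathrm d\log\omega}{\mathrm d\lambda}\le1,\qquad \sqrt\eta\le\frac{\mathrm d\log a}{\mathrm d\lambda}\le3.\tag{5}$$

We use two standard facts.

- **(F1)** Always $2h(P,P')\le\mathrm{KL}(P\|P')$. If $P\le e^LP'$, then $\mathrm{KL}(P\|P')\le2(2+L)\,h(P,P')$ (Birgé and Massart, 1998).
- **(F2)** Suppose a channel outputs one fixed symbol with probability at least $1-\gamma$ for every input. Then it contracts KL divergence, and hence mutual information, by a factor $\gamma$. This follows from joint convexity and data processing.

**Lemma 1 (Bridges rarely move).** *Let $0\le\tau<u<\ell$ with $\lambda(\ell)-\lambda(u)=\kappa\le1$ and $\lambda(u)-\lambda(\tau)\ge1$. For all feasible $y',y$,*

$$\Pr(X_u^i=y\mid X_\tau^i=y',\,X_\ell^i=y)\ge1-16\kappa.$$

*Proof.* Let $f(s)=e^sK_s(y',y)$. We first check that $f'/f\le1+2/s$. For the uniform process this follows from (1).

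For remasking, put $\rho=\sqrt\eta$. If $y\ne\mathrm{MASK}$, then $f$ is a nonnegative combination of $1$, $\sinh(\rho s)$ and $\cosh(\rho s)-1$, each of which satisfies the bound. If $y=y'=\mathrm{MASK}$, then $f=e^s$. In the remaining case $K_s(y',y)=p_M\int_0^s\psi$, where $\psi(v)$ is $e^{-v}\cosh(\rho v)$ or $e^{-v}\sinh(\rho v)/\rho$. Since $\psi(v)/v$ is nonincreasing, $\int_0^s\psi\ge s\psi(s)/2$, and the bound follows.

Now put $s=u-\tau$ and $\Delta=\ell-u$. As $K_\Delta(y,y)\ge e^{-\Delta}$, the probability in question is at least

$$f(s)/f(s+\Delta)\ge1-\Delta(1+2/s).$$

By (5), $\Delta\le\min(\kappa,e\kappa\omega(u))$ and $s\ge\omega(u)/e$. Hence $\Delta(1+2/s)\le(1+2e^2)\kappa\le16\kappa$. ∎

For the rest of this appendix, use the grid of Theorem 1. Define $\tau_k$ by $\lambda(\tau_k)=\lambda(s_k)-3$, and let

$$G_{k,z}^i(\cdot\mid y)=\Pr(X_{\tau_k}^i=\cdot\mid Y_k^i=y,\,Z=z).$$

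With $z,z'$ drawn independently from $\pi_k(\cdot\mid x)$, the *ambiguity* of $x$ is

$$A_k(x)=\sum_i\mathbb E_{z,z'}\,h\big(G^i_{k,z}(\cdot\mid x^i),\,G^i_{k,z'}(\cdot\mid x^i)\big).$$

Define $J_k(x)$ in the same way with KL in place of $h$.

By (1), the laws of $X_t^i$ under two components have ratio at most $1+1/a(t)$. Also $a(t)\ge\eta t^2/(2S)$ and $\lambda(\tau_k)\ge-14\Lambda-4$. Bayes' rule therefore gives $G^i_{k,z}\le e^LG^i_{k,z'}$ for some $L$ with $1\le L\lesssim\Lambda$. By (F1),

$$J_k(x)\lesssim\Lambda A_k(x).\tag{6}$$

**Lemma 2 (Ambiguity is exponentially rare).** *With $c_1=e^{-12}/2$, we have $\mathbb E\exp(c_1A_k(Y_k))\le e^H$.*

*Proof.* We adapt the Bhattacharyya union bound of coding theory. Write $\ell=s_k$ and $\tau=\tau_k$. Fix $i,z,z'$, let $F_t,F_t'$ be the laws of $X_t^i$ under the two components, and set $\beta_t=h(F_t,F_t')$. By (1),

$$\beta_t=\frac{e^{-t}}2\sum_{b\in[S]}\frac{(\mu_z^i(b)-\mu_{z'}^i(b))^2}{\big(\sqrt{\mu_z^i(b)+a(t)}+\sqrt{\mu_{z'}^i(b)+a(t)}\big)^2}.$$

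Thus $\beta_\tau\le e^{\ell-\tau}\frac{a(\ell)}{a(\tau)}\beta_\ell\le e^{12}\beta_\ell$ by (5).

Let $h_y=h(G^i_{k,z}(\cdot\mid y),G^i_{k,z'}(\cdot\mid y))$. The forward kernel from $\tau$ to $\ell$ does not depend on the component. Computing the Hellinger affinity of the two laws of $(X^i_\tau,X^i_\ell)$ in both orders gives

$$\sum_y\sqrt{F_\ell(y)F'_\ell(y)}\,(1-h_y)=1-\beta_\tau.$$

Since $e^{c_1h_y}\le1+2c_1h_y$, it follows that

$$\sum_y\sqrt{F_\ell(y)F'_\ell(y)}\,e^{c_1h_y}\le1-\beta_\ell+2c_1(\beta_\tau-\beta_\ell)\le1.\tag{7}$$

Apply Jensen's inequality to move $\mathbb E_{z,z'}$ outside the exponential in $\exp(c_1A_k)$. Then bound $\pi_k(z\mid x)\pi_k(z'\mid x)$ by its square root. For each pair $z,z'$, the sum over $x$ becomes $\sqrt{w_zw_{z'}}$ times a product of $d$ factors of the form (7). The expectation is therefore at most $(\sum_z\sqrt{w_z})^2\le e^H$. ∎

Let $\mathsf Q$ be the law of $(Y_0,\dots,Y_N)$. Let $\mathsf P$ be the law of the sampler's trajectory when started from the law of $Y_0$. Their transition kernels have the same supports.

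**Lemma 3 (Accuracy from an arbitrary state).** *For every $k$ and $x$, and every $n\le\min(\lceil1/\kappa\rceil,N-k)$,*

$$\mathrm{KL}\big(\mathsf Q(Y_{k+1},\dots,Y_{k+n}\mid Y_k=x)\,\big\|\,\mathsf P(Y_{k+1},\dots,Y_{k+n}\mid Y_k=x)\big)\lesssim(\kappa+\xi^2)J_k(x).$$

*Proof.* Write $\tau=\tau_k$. All information quantities below refer to the forward process conditioned on $Y_k=x$. Under this law, the coordinate paths are still independent given $Z$, and each is a Markov bridge.

By the chain rule, the divergence is a sum over $k\le j<k+n$ of two terms. The first is the conditional total correlation of $Y_{j+1}$ given $Y_j$. The second is $\sum_i\mathbb E\,\mathrm{KL}(P_j^i\|\widehat P_j^i)$.

*Discretization error.* The first term is at most $\sum_i\mathrm I(Y_{j+1}^i;Y_{j+1}^{-i}\mid Y_j)$. Given $Y_j$, the variable $Y_{j+1}^i$ is obtained from $X_\tau^i$ through the bridge of Lemma 1, which applies because $n\kappa\le2$. By (F2),

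$$\begin{aligned}\mathrm I(Y_{j+1}^i;Y_{j+1}^{-i}\mid Y_j)&\le16\kappa\,\mathrm I(X_\tau^i;Y_{j+1}^{-i}\mid Y_j)\\&\le16\kappa\,\mathrm I(X_\tau^i,Y_j^i;Y_{j+1}^{-i}\mid Y_j^{-i})\\&=16\kappa\big[\mathrm I(X_\tau^i;Y_{j+1}^{-i})-\mathrm I(X_\tau^i;Y_j^{-i})\big].\end{aligned}$$

The equality holds because $Y_j^i$ is generated from $X_\tau^i$, and $Y_j^{-i}$ from $Y_{j+1}^{-i}$, by independent noise. The sum over $j$ telescopes and is at most $16\kappa\,\mathrm I(X_\tau^i;Z)$.

*Approximation error.* Fix $j$, $i$ and the value of $Y_j$, and suppress them in the notation. For each output symbol, Assumption 1 and the Cauchy–Schwarz inequality give

$$(\widehat P-P)^2\le4\xi^2\big(\mathbb E_z|B_z-P|\big)^2\le16\xi^2P\;\mathbb E_z\big(\sqrt{B_z}-\sqrt P\big)^2.$$

Bound KL by $\chi^2$, and use $\widehat P\ge P/e$ and (F1). After averaging over $Y_j$,

$$\mathbb E\,\mathrm{KL}(P_j^i\|\widehat P_j^i)\lesssim\xi^2\,\mathrm I(Z;Y_{j+1}^i\mid Y_j)\le\xi^2\,\mathrm I(Z;Y_{j+1}^i\mid Y_j^i).$$

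The last inequality uses independence of the coordinate paths given $Z$. The information terms again telescope to at most $\mathrm I(Z;X_\tau^i)$.

Finally, $\sum_i\mathrm I(Z;X_\tau^i)\le J_k(x)$ by convexity of KL. ∎

Let $M_k=\log\frac{\mathsf P(Y_0,\dots,Y_k)}{\mathsf Q(Y_0,\dots,Y_k)}$, so that $M_0=0$.

**Lemma 4 (The cost of one step).** *For every $k<N$ and $x$,*

$$\mathbb E_{\mathsf P}\big[e^{(M_{k+1}-M_k)/L}\mid Y_k=x\big]\le e^{C\kappa J_k(x)}.$$

*Proof.* Suppress $k$ and $x$. The true transition is $\mathbb E_z\prod_iB_z^i$. Jensen's inequality gives

$$M_{k+1}-M_k\le\sum_i\zeta_i,\qquad \zeta_i=\mathbb E_z\log\frac{\widehat P^i(Y_{k+1}^i)}{B_z^i(Y_{k+1}^i)}.$$

The $\zeta_i$ are independent under the sampler. Each $B_z^i$ is the image of $G_z^i$ under the same bridge, so $\widehat P^i\le e^LB_z^i$.

Comparing second derivatives shows that, for $0\le r\le e^L$,

$$r^{1+1/L}-1-(1+1/L)(r-1)\le\frac{2e}L(r\log r-r+1).$$

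Apply this with $r=\widehat P^i/B_z^i$. Together with Jensen's inequality, it yields

$$\mathbb E_{\mathsf P}e^{\zeta_i/L}\le1+2e\,\mathbb E_z\mathrm{KL}(\widehat P^i\|B_z^i)\le1+C\kappa\,\mathbb E_{z,z'}\mathrm{KL}(G_{z'}^i\|G_z^i).$$

The last step uses convexity, $\widehat\pi\le e\pi$, Lemma 1 and (F2). Multiplying over $i$ proves the claim. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

By making $c$ small in (3), we may assume that $\kappa$ is small and $\Lambda$ is large. Note that $N\le17\Lambda e^\Lambda$.

A coordinate forgets its initial value at its first ring. Hence $q_{\mathrm{noise}}$ is within total variation distance $de^{-s_0}\le\varepsilon/4$ of the law of $Y_0$. It therefore suffices to analyze $\mathsf P$.

**Step 1: the likelihood ratio stays bounded.** We show that, for $W=C_1\Lambda^3$ with a large universal constant $C_1$,

$$\mathsf P\big(\max_kM_k>W\big)\lesssim e^{-2\Lambda}.\tag{8}$$

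Call $x$ *regular* at step $k$ if $A_k(x)\le(H+2W)/c_1$. Let $\sigma$ be the first step with an irregular state, with $\sigma=\infty$ if there is none. We choose $c$ after $C_1$. By (3) and (6), at every regular state the bound in Lemma 3 is then at most $1/200$, and the bound in Lemma 4 is at most $e$.

Divide the trajectory into epochs. An epoch starting at step $k$ ends at the first step $j$ where $M_j-M_k>1$, or where $j=\min(k+\lceil1/\kappa\rceil,N)$. Call the epoch *bad* if the first condition holds.

Condition on the past at the start of an epoch whose initial state is regular. Change of measure at the end of the epoch gives $\mathsf Q(\text{bad})\le e^{-1}\mathsf P(\text{bad})$. Lemma 3 and Pinsker's inequality give $\mathsf P(\text{bad})-\mathsf Q(\text{bad})\le1/20$. Thus $\mathsf P(\text{bad})\le1/10$.

At most $b=\lceil\kappa N\rceil+1$ epochs are not bad. The probability that at least $2b$ epochs start before $\sigma$ is therefore at most

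$$\binom{2b}{b}10^{-b}\le e^{-2\Lambda}.$$

By Lemma 4 and a union bound, every step taken from a regular state increases $M$ by at most $L(1+4\Lambda)$, except with probability $Ne^{-4\Lambda}\le e^{-2\Lambda}$.

Before the last step of an epoch, its accumulated increment is at most 1. Outside the two exceptional events,

$$M_k\le2b\big(1+L(1+4\Lambda)\big)\le W\qquad\text{for all }k\le\min(\sigma,N).$$

This fixes $C_1$. Finally, Lemma 2 and Markov's inequality give

$$\mathsf P(\sigma=k,\ M_k\le W)\le e^W\mathsf Q(Y_k\text{ is irregular})\le e^{-W}.$$

Summing over $k$ proves (8).

**Step 2: few corruptions remain at low noise.** Let $k_0=\lceil4\Lambda/\kappa\rceil$. For $k\ge k_0$ we have $s_k\le e^{-2\Lambda}$, and (5) gives

$$\gamma_k:=1-s_{k+1}/s_k\in[\kappa/2,\kappa].$$

Let $n_k$ be the total number of clock rings in $[0,s_k]$. Define $R_k(x)=\mathbb E[n_k\mid Y_k=x]$ under the forward process. Call $x$ *calm* at step $k$ if

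$$\mathbb E[e^{\Lambda n_k}\mid Y_k=x]\le e^{2W}.$$

Since $n_k$ is Poisson with mean $ds_k\le e^{-\Lambda}$, we have $\mathbb Ee^{\Lambda n_k}\le e$. Hence

$$\mathsf P(M_k\le W,\ Y_k\text{ is not calm})\le e^{1-W}.\tag{9}$$

Put $R_*=6W/\Lambda=O(\Lambda^2)$. At a calm state, Jensen's inequality and $n^2\le e^{\Lambda n/2}$ give

$$R_k(x)\le R_*,\qquad \mathbb E[n_k^2\mid Y_k=x]\le R_*R_k(x)+e^{-W}.\tag{10}$$

**Step 3: the remaining corruptions are removed.** Fix a calm state $x$ at step $k\ge k_0$, and write $R=R_k(x)$ and $\gamma=\gamma_k$.

Given the number of rings of each clock, their times are independent and uniform, and independent of $Y_k$. Thus the number of rings in $(s_{k+1},s_k]$ is conditionally $\mathrm{Bin}(n_k,\gamma)$. By the Markov property,

$$\mathbb E_{\mathsf Q}[R_{k+1}(Y_{k+1})\mid Y_k=x]=(1-\gamma)R.\tag{11}$$

Let $D$ be the number of coordinates that change in the true transition. Each change requires a ring, so

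$$p:=\mathbb ED\le\gamma R,\qquad \mathbb E[D\mathbf 1\{D\ge2\}]\le\gamma^2\,\mathbb E[n_k^2\mid Y_k=x].$$

We bound the excess mass of $\prod_iP_k^i$ over the true transition on three sets of outcomes.

- On the outcome with no change, it is at most $p^2/2$, by the Bonferroni inequalities.
- On outcomes with exactly one change, it is at most $\mathbb E[D\mathbf 1\{D\ge2\}]$, because the marginals agree.
- On the remaining outcomes, it is at most $p^2/2$, by independence.

Replacing each $P_k^i$ by $\widehat P_k^i$ adds at most $2\xi p$ in total variation. By (10), the two transitions from $x$ are therefore within total variation distance

$$2\gamma^2(R_*R+e^{-W})+2\xi\gamma R.$$

The function $R_{k+1}\mathbf 1\{\text{calm}\}$ takes values in $[0,R_*]$. Condition (3) ensures $\kappa R_*^2\le1/8$ and $\xi R_*\le1/8$. Combining these facts with (11),

$$\mathbb E_{\mathsf P}\big[R_{k+1}(Y_{k+1})\mathbf 1\{Y_{k+1}\text{ calm}\}\mid Y_k=x\big]\le(1-\gamma/2)R+\gamma e^{-W}.$$

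Iterating over the $N-k_0\ge12\Lambda/\kappa-1$ remaining steps gives

$$\mathbb E_{\mathsf P}\big[R_N(Y_N)\mathbf 1\{Y_{k_0},\dots,Y_N\text{ calm}\}\big]\le2R_*e^{-3\Lambda}+2e^{-W}.\tag{12}$$

**Step 4: conclusion.** By (8), (9) and (12), both $M_N\le W$ and $R_N(Y_N)\le1/2$ hold except with probability $O(e^{-2\Lambda})\le\varepsilon/2$.

If $R_N(x)\le1/2$, then $\Pr(n_N=0\mid Y_N=x)\ge1/2$. With no rings, $Y_N=X_0$. Therefore $\mathsf Q(Y_N=x)\le2q(x)$, and

$$\mathsf P\big(Y_N\in E,\ M_N\le W,\ R_N(Y_N)\le1/2\big)\le2e^Wq(E).$$

This proves (4). For the step count, we may assume $H\le d\log S$. Take $\Lambda=C\log(dS/(\eta\varepsilon))$ and $\kappa=c/(\Lambda(H+\Lambda^3))$. The required lower bound on $\Lambda$ holds when $C$ is large. ∎

### B.2 Proof of Proposition 1

The unmasking steps of the coordinates are i.i.d. They take at most $N+2$ values, including "visible initially" and "never". Once a block of repeated bits is inconsistent, the output is invalid whatever the denoiser does afterwards. We may therefore let the blocks evolve independently.

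Split a block into equal halves. Their first unmasking steps are i.i.d., so they coincide with probability at least $1/(N+2)$. In that case, either the block stays masked or it receives at least two independent fair bits. Each block is thus invalid with probability at least $1/(2N+4)$, which proves the claim. ∎

### B.3 Proof of Theorem 2

We use the planting method from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008). Let $\mathrm{agr}(x,z)$ be the number of positions where $x$ and $z$ agree. We choose a cap $g\le d/2$ and bound the probability of

$$\mathcal G=\{\mathrm{agr}(x_k,z)\le g\text{ for every state }x_k\text{ of the run and every dictionary word }z\}.$$

Put $D=dN$. We may assume $DS^{-1/4}\le1$, and for remasking also $S\ge16^d$, since otherwise the claim is trivial.

**Step 1: the dictionary size.** Define the truncated likelihood

$$f_k(x,z)=(1+1/a(s_k))^{\mathrm{agr}(x,z)}\,\mathbf 1\{\mathrm{agr}(x,z)\le g\},$$

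and let $\bar f_k(x)$ be its mean over a uniform word $z$. We choose $m\ge\sqrt S$ so that, for all $k,x,z$,

$$\frac{f_k(x,z)}{m\bar f_k(x)}\le S^{-1/2},\qquad m\Pr_z\big(\mathrm{agr}(x,z)>g\big)\lesssim\Gamma S^{-1/2}.\tag{13}$$

For the uniform process, take $g=d/2$, $\Gamma=1$ and $m=\lceil\sqrt S/p_g\rceil$, where $p_j=\Pr(\mathrm{Bin}(d,1/S)=j)$. The first bound follows from $f_k/\bar f_k\le1/p_g$. The second follows from $p_{j+1}/p_j\le1/(S-1)$ for $j\ge g$.

For remasking, take $\Gamma=2^d$, $m=\lceil2S^{g+1/2}\rceil$ and $g=\lfloor c_0d/4\rfloor$, with $c_0\in(0,1)$ fixed in Step 4. If $x$ has $v$ visible positions, a uniform word agrees with it in exactly $\min(g,v)$ positions with probability at least $S^{-g}/2$. It agrees in more than $g$ positions with probability at most $2^dS^{-g-1}$. This gives (13).

**Step 2: planting.** The sampler can be implemented as follows. At step $k$, each coordinate $i$ independently selects a dictionary word $z$ from the posterior. It then moves according to the bridge with endpoints $z^i$ and $x_k^i$. On $\mathcal G$, the posterior weights are proportional to $f_k(x_k,z)$.

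Define a *planted experiment* $\Pr'$ in which each selection instead creates a new word, with density $f_k(x_k,\cdot)/\bar f_k(x_k)$ relative to the uniform law. Its dictionary consists of these $D$ planted words and $m-D$ independent uniform background words. The trajectory is independent of the background words. Put

$$V_k=\frac1{m\bar f_k(x_k)}\sum_{z\text{ in the dictionary}}f_k(x_k,z).$$

In the real experiment, restrict to runs whose $D$ selected indices are distinct. By exchangeability of the dictionary, comparing the two joint mass functions gives

$$\Pr(\mathcal G)\ge\frac{m(m-1)\cdots(m-D+1)}{m^D}\;\mathbb E'\Big[\mathbf 1_{\mathcal G}\prod_{k<N}V_k^{-d}\Big].$$

By (13), the planted words contribute at most $DS^{-1/2}$ to $V_k$. Given the trajectory, the background contribution has mean at most 1 and variance at most $S^{-1/2}$. Thus $\mathbb E'(V_k-1)_+\le2S^{-1/4}$. Since $\prod_kV_k^{-d}\ge1-d\sum_k(V_k-1)_+$ and $D^2/m\le DS^{-1/4}$,

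$$\Pr(\mathcal G)\ge\Pr{}'(\mathcal G)-3DS^{-1/4}.\tag{14}$$

**Step 3: no word exceeds the cap.** By (13), some background word violates $\mathcal G$ with probability $O(N\Gamma S^{-1/2})$.

A planted word agrees with the current state on a set $U$ of at most $g$ visible positions. Given $U$, its other symbols are independent, each uniform on at least $S-1$ values.

Write $u=s_{k+1}$ and $\ell=s_k$. For a visible current symbol $y$ and a selected symbol $b$, the bridge gives $y'\in[S]$ the probability

$$\frac{\big(\mathbf 1\{y'=b\}+a(u)\big)\big(\mathbf 1\{y'=y\}+a(\ell-u)\big)}{\mathbf 1\{b=y\}+a(\ell)}.$$

Any remaining mass is on REMASK. Expanding the numerator decomposes the bridge into four moves: keep $y$, copy $b\ne y$, write a uniform symbol, or write an auxiliary symbol. When $b\ne y$, the keep move has probability

$$a(u)/a(\ell)\le e^{-\sqrt\eta\,\kappa},\tag{15}$$

by (5). Likewise, a masked coordinate copies $b$, writes a uniform symbol, or stays in an auxiliary state.

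Call the initial visible symbols, the planted symbols outside the sets $U$, and the uniform writes *draws*. There are $O(D)$ draws at each position. Except with probability $O(dD^2/S)$, no two draws at the same position coincide. In that case, a symbol that is not kept never returns.

Consider the word planted by coordinate $i$ at step $k$. In the absence of coincidences, it agrees with any state of the run only within $U\cup\{i\}$. To exceed the cap, it must have $|U|=g$ and $i\notin U$, and every coordinate of $U$ must make the keep move at step $k$.

Given $x_k$, these moves are independent of each other and of this word. If each visible coordinate fails to keep with probability at least $\varrho$, the event has probability at most $e^{-\varrho g}$. A union bound over the planted words costs $De^{-\varrho g}$.

**Step 4: visible tokens are replaced often enough.** Suppose there are $v$ visible positions. The set $U$ is exchangeable, and its size is $\mathrm{Bin}\big(v,\frac{1+a(\ell)}{1+Sa(\ell)}\big)$ conditioned to be at most $g$. A given visible position therefore lies outside $U$ with probability at least

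$$\max\Big\{1-\frac gv,\ \frac{(S-1)a(\ell)}{1+Sa(\ell)}\Big\}.\tag{16}$$

For the uniform process, $v=d=2g$. By (15) and (16), we may take $\varrho=\kappa/4$. Together with (14) and Step 3, this proves part 1.

For remasking, the second term in (16) is $\Omega(\eta)$ when $\ell\ge0.1$. For smaller times, we show that $v\ge2g$ with high probability.

Let $\ell\le1$, $\Delta=\ell-u$ and $\rho=\sqrt\eta$. A coordinate at REMASK becomes visible with probability $\cosh(\rho u)\sinh(\rho\Delta)/\sinh(\rho\ell)$. A coordinate at MASK does so with probability at least $e^{-u}(1-e^{-\Delta})/\ell$. Both are at least $e^{-1}\Delta/\ell\ge c_2\kappa$, for a universal $c_2>0$. By Lemma 1 with $\tau=0$, a visible coordinate becomes masked with probability at most $16\kappa$.

For small $\kappa$, the visibility indicators therefore dominate independent two-state chains with these transition probabilities. Start those chains in the masked state at the first grid time $s_k\le1$. If the grid starts above time 1, at least $1/\kappa$ further steps pass before time $0.1$, because $\lambda(1)-\lambda(0.1)>2$. If instead $s_0\le1$, start the chains from the initial visibility indicators, which are independent with mean at least $e^{-1}$.

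In either case, at each grid time below $0.1$ every chain is visible with probability at least a universal $c_0>0$. By the Chernoff bound, $v\ge c_0d/2\ge2g$ at all steps starting at such times, except with probability $Ne^{-c_0d/8}$.

Thus (15) and (16) allow $\varrho=c\eta^{3/2}\kappa$ at all states outside this exceptional event. Adding the errors in (14) and Step 3 proves part 2. ∎

## References

- Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *FOCS*.
- Austin, J., Johnson, D. D., Ho, J., Tarlow, D. and van den Berg, R. (2021). Structured denoising diffusion models in discrete state-spaces. *NeurIPS*.
- Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4(3).
- Campbell, A. et al. (2022). A continuous time framework for discrete denoising models. *NeurIPS*.
- Chen, S. and Wang, L. (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
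- Dmitriev, D., Huang, Z. and Wei, Y. (2026a). Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.
- Dmitriev, D., Huang, Z. and Wei, Y. (2026b). Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554.
- Feng, G. et al. (2025). Theoretical benefit and limitation of diffusion language model. arXiv:2502.09622.
- Gourevitch, S. et al. (2026). Uniform diffusion models revisited: leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765.
- Liang, Y., Shroff, N. and Liang, Y. (2026). From scores to Gibbs correctors: accelerating uniform-rate discrete diffusion models. arXiv:2605.27352.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*.
- Wainwright, M. J. (2026). The information geometry of product-reference discrete diffusion: interaction growth complexity and optimal scheduling. arXiv:2608.28949.
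- Wang, G., Schiff, Y., Sahoo, S. S. and Kuleshov, V. (2025). Remasking discrete diffusion models with inference-time scaling. arXiv:2503.00307.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Yuan, W., Jeong, S. and Aghazadeh, A. (2026). On the error-correcting effects of stochasticity in discrete diffusion. arXiv:2605.26582.
- Zhang, S. et al. (2026). Generation order and parallel decoding in masked diffusion models: an information-theoretic perspective. arXiv:2602.00286.
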